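# Sharp Lower Bounds on the Gap and the Kernel Growth in Mixed Type Higher-Order Symmetric Duality over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixed type higher-order symmetric dual programs of Ahmad, Verma and Al-Homidan are studied for $C^2$ data, assuming that their weak duality hypotheses hold for all feasible solutions. Two lower bounds are proved. First, if the higher-order terms of the Wolfe block have curvature between $\mu>0$ and $L$, the gap between feasible solutions whose base points lie in the cones is at least $1/L$ times the sum of the squared Wolfe slacks. For optimal solutions the constant is $1/L+\mu/(2L^2)$. Second, on a cone inside the nonnegative orthant, a Wolfe kernel with a nonnegative higher-order term and at least linear growth must grow exponentially. The rate is determined when the gap vanishes at a nondegenerate solution. Self-dual examples show that the constants are best possible, and so is the rate for terms of every order $k\ge2$. It is also shown that the hypotheses and conclusions of the strong duality theorem for this pair, including its final optimality clause, never hold together when the Wolfe block is present.

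**Keywords:** higher-order symmetric duality; duality gap; lower bounds; higher-order $\mathcal F$-convexity; self-duality

## 1. Introduction

Dantzig et al. [6] formulated symmetric dual nonlinear programs, and Mangasarian [10] introduced higher-order duals. Chandra et al. [3] treated symmetric duality under $\mathcal F$-convexity, and mixed type pairs appeared in [4]. Chen [5] and Gulati and Gupta [7] obtained higher-order versions under $\mathcal F$-convexity. Agarwal et al. [1] studied a second-order mixed pair. Following Gulati and Verma [8] and Verma et al. [12], Ahmad et al. [2] joined a Mond–Weir block and a Wolfe block in one nondifferentiable higher-order pair over cones.

Weak duality under $\mathcal F$-convexity needs a side condition, classically $\mathcal F(x,u;\xi)+u^T\xi\ge0$. In [2] it is replaced by
$$\mathcal F(x,u;\xi)+u^T\xi+r^T\xi\ge0,$$
where $r$ is the higher-order variable, and an extra constraint absorbs the new term. The inequality $G\ge H$ between the two objectives follows. The strong and converse duality theorems of [2] deduce optimality by assuming these hypotheses for all feasible solutions.

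The present paper determines how far $G\ge H$ can be improved under that assumption. With curvature bounds on the higher-order terms, a quadratic term can be added, and we find its best constant (Theorem 1). A local form of the argument shows that the optimality clause of the strong duality theorem of [2] has no instance with $C^2$ data and a Wolfe block (Theorem 2 and Corollary 1). For nonnegative higher-order terms and cones inside the orthant, the same assumption turns linear growth of the Wolfe kernel into exponential growth (Theorem 4).

The closest earlier work in spirit is the note of Husain and Ahmad [9], which corrected inconsistencies in strong and converse duality theorems for a second-order Mond–Weir pair. We know of no earlier quantitative bounds of the present kind. Our starting point, Lemma 1, is the weak duality argument of [2] with one discarded term retained.

## 2. Preliminaries

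All norms are Euclidean. A symmetric matrix is called *definite* if it is positive definite or negative definite.

### 2.1. Definitions

**(a)** The support function of a nonempty compact convex set $E$ is $s(x|E)=\max_{w\in E}x^Tw$. For a closed convex cone $C$, let $C^*=\{\xi:x^T\xi\ge0\text{ for all }x\in C\}$.

**(b)** A real-valued functional $\mathcal F(x,u;\xi)$ is *sublinear* if it is subadditive and positively homogeneous in $\xi$. It is then continuous in $\xi$ and vanishes at $\xi=0$.

**(c)** [2,5] For functions $\phi$ and $h$, put
$$\Delta(x,r)=\phi(x)-\phi(u)-h(u,r)+r^T\nabla_rh(u,r),\qquad \xi(r)=\nabla\phi(u)+\nabla_rh(u,r).$$
Then $\phi$ is *higher-order $\mathcal F$-convex* at $u$ with respect to $h$ if $\Delta(x,r)\ge\mathcal F(x,u;\xi(r))$ for all $(x,r)$. It is *higher-order $\mathcal F$-pseudoconvex* there if, for all $(x,r)$, $\mathcal F(x,u;\xi(r))\ge0$ implies $\Delta(x,r)\ge0$.

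### 2.2. A Tangency Theorem

We use the following known result [11,13]. Let $\Omega$ be a closed convex set, $S$ a closed convex cone and $Q$ a $C^1$ map, with $\bar\zeta\in\Omega$ and $Q(\bar\zeta)\in S$. Suppose that
$$Z=Q'(\bar\zeta)\operatorname{cone}(\Omega-\bar\zeta)-\operatorname{cone}(S-Q(\bar\zeta))\tag{1}$$
is the whole space. Then every $d\in\operatorname{cone}(\Omega-\bar\zeta)$ with $Q'(\bar\zeta)d\in\operatorname{cone}(S-Q(\bar\zeta))$ is a limit of vectors $(\zeta^{(j)}-\bar\zeta)/t_j$, where $t_j\downarrow0$, $\zeta^{(j)}\in\Omega$ and $Q(\zeta^{(j)})\in S$.

## 3. The Mixed Type Symmetric Dual Programs over Cones

The index $i=1$ denotes the Mond–Weir block and $i=2$ the Wolfe block. Let $C_i\subset\mathbb R^{n_i}$ and $C_{i+2}\subset\mathbb R^{m_i}$ be closed convex cones with nonempty interiors. Let $E_i\subset\mathbb R^{n_i}$ and $D_i\subset\mathbb R^{m_i}$ be nonempty compact convex sets. The real functions $f_i(x,y)$, $g_i(x,y,p)$ and $h_i(x,y,r)$, where $x,r\in\mathbb R^{n_i}$ and $y,p\in\mathbb R^{m_i}$, are of class $C^2$. We call $f_i$ the *kernels*.

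Define the *slacks*
$$q_i=-\nabla_yf_i(x_i,y_i)+z_i-\nabla_pg_i(x_i,y_i,p_i),\qquad \psi_i=\nabla_xf_i(u_i,v_i)+w_i+\nabla_rh_i(u_i,v_i,r_i).$$
With $g_i$ and $h_i$ evaluated at the same arguments, put
$$A_i=f_i(x_i,y_i)+s(x_i|E_i)-y_i^Tz_i+g_i-p_i^T\nabla_pg_i,$$
$$B_i=f_i(u_i,v_i)-s(v_i|D_i)+u_i^Tw_i+h_i-r_i^T\nabla_rh_i.$$
Finally, let $G_2=A_2+y_2^Tq_2$ and $H_2=B_2-u_2^T\psi_2$. The programs of [2] are as follows, with $i=1,2$.

**Primal Problem (MHP):** Minimize $G=A_1+G_2$ subject to
$$q_i\in C_{i+2}^*,\quad p_i^Tq_i\le0,\quad y_1^Tq_1\le0,\quad x_i\in C_i,\quad y_2\ge0,\quad z_i\in D_i.$$

**Dual Problem (MHD):** Maximize $H=B_1+H_2$ subject to
$$\psi_i\in C_i^*,\quad r_i^T\psi_i\le0,\quad u_1^T\psi_1\le0,\quad v_i\in C_{i+2},\quad u_2\ge0,\quad w_i\in E_i.$$

Both programs are assumed feasible. The weak duality hypotheses of [2, Theorem 1], imposed for all feasible solutions, take the following form.

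**Hypothesis (H).** There are sublinear functionals $\mathcal F_1,\dots,\mathcal F_4$, not necessarily distinct, such that the following hold for all feasible solutions of (MHP) and (MHD).

**(H1)** The function $f_1(\cdot,v_1)+(\cdot)^Tw_1$ is higher-order $\mathcal F_1$-pseudoconvex at $u_1$ with respect to $h_1$. The function $-f_1(x_1,\cdot)+(\cdot)^Tz_1$ is higher-order $\mathcal F_3$-pseudoconvex at $y_1$ with respect to $-g_1$.

**(H2)** The function $f_2(\cdot,v_2)+(\cdot)^Tw_2$ is higher-order $\mathcal F_2$-convex at $u_2$ with respect to $h_2$. The function $-f_2(x_2,\cdot)+(\cdot)^Tz_2$ is higher-order $\mathcal F_4$-convex at $y_2$ with respect to $-g_2$.

**(H3)** For $i=1,2$,
$$\mathcal F_i(a,b;\xi)+b^T\xi+r_i^T\xi\ge0\quad\text{for all }a,b\in C_i,\ \xi\in C_i^*,$$
$$\mathcal F_{i+2}(a,b;\xi)+b^T\xi+p_i^T\xi\ge0\quad\text{for all }a,b\in C_{i+2},\ \xi\in C_{i+2}^*.$$

## 4. Remark

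**(A)** A pair of feasible solutions is called *proper* if $y_i\in C_{i+2}$ and $u_i\in C_i$ for $i=1,2$. The weak duality proof in [2] uses this implicitly, since it applies (H3) with $b=y_i$ and $b=u_i$. Every feasible pair with $(u,v)=(x,y)$ is proper.

**(B)** Replace $f_i,g_i,h_i$ by $-f_i,-h_i,-g_i$ with their first two arguments exchanged. Also exchange $E_i$ with $D_i$ and $C_i$ with $C_{i+2}$. This interchanges the two programs, up to the sign of the objectives, and preserves (H). Each statement about (MHP) therefore has a counterpart for (MHD).

## 5. Duality Theorems

For a feasible pair, put
$$K_i=f_i(x_i,v_i)+s(x_i|E_i)-s(v_i|D_i).$$
We write $q_i(\pi)$, $A_i(\pi)$ and $G_2(\pi)$ for the values obtained on replacing $p_i$ by $\pi$. Similarly, $\psi_i(\rho)$, $B_i(\rho)$ and $H_2(\rho)$ result from replacing $r_i$ by $\rho$.

**Lemma 1.** *Assume (H), and let a proper pair be given. Then $A_1\ge K_1\ge B_1$. If $\hat p$ is the $p_2$-component of any feasible solution of (MHP), then*
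$$G_2(\pi)-K_2\ge-\hat p^Tq_2(\pi)\quad\text{whenever }q_2(\pi)\in C_4^*.\tag{2}$$
*Moreover, $G_2\ge K_2\ge H_2$. Hence $G=H$ implies $A_1=K_1=B_1$ and $G_2=K_2=H_2$.*

**Proof.** For the function $-f_i(x_i,\cdot)+(\cdot)^Tz_i$, the quantities in Definition 2.1(c) are $\xi(\pi)=q_i(\pi)$ and
$$\Delta(v_i,\pi)=A_i(\pi)-K_i+v_i^Tz_i-s(v_i|D_i)\le A_i(\pi)-K_i.\tag{3}$$
By (H3) and feasibility, $\mathcal F_3(v_1,y_1;q_1)\ge-(y_1+p_1)^Tq_1\ge0$. So (H1) and (3) give $A_1\ge K_1$.

From (H2), (3) and Remark (B), for all $\pi$ and $\rho$,
$$A_2(\pi)-K_2\ge\mathcal F_4(v_2,y_2;q_2(\pi)),\qquad K_2-B_2(\rho)\ge\mathcal F_2(x_2,u_2;\psi_2(\rho)).\tag{4}$$
The first inequality, together with (H3) for $\hat p$, gives (2). Taking $\hat p=\pi=p_2$ gives $G_2\ge K_2$. The dual inequalities follow from Remark (B). □

**Theorem 1.** *(Sharp Weak Duality) Assume (H), and let a proper pair be given. Suppose that $0<\mu\le L$ and that, for all $\pi$ and $\rho$,*
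$$\mu I\preceq-\nabla_{pp}g_2(x_2,y_2,\pi)\preceq LI,\qquad \mu I\preceq\nabla_{rr}h_2(u_2,v_2,\rho)\preceq LI.$$
*Then*
$$G-H\ge\frac1L\left(\|q_2\|^2+\|\psi_2\|^2\right).\tag{5}$$
*If both solutions are optimal, then*
$$G-H\ge\left(\frac1L+\frac{\mu}{2L^2}\right)\left(\|q_2\|^2+\|\psi_2\|^2\right).\tag{6}$$
*For every $\mu$ and $L$, both constants are best possible.*

**Proof.** Write $q$ for the given slack $q_2$, and let $M(\pi)=-\nabla_{pp}g_2(x_2,y_2,\pi)$. The map $\pi\mapsto q_2(\pi)$ is the gradient of a strongly convex function and has Jacobian $M(\pi)$. It is therefore a $C^1$ diffeomorphism of $\mathbb R^{m_2}$.

For $t\ge0$, define $\pi(t)$ and $\theta(t)$ by
$$q_2(\pi(t))=tq,\qquad \theta(t)=\pi(t)^Tq.\tag{7}$$
Then $\pi(1)=p_2$, $\theta(1)\le0$, and
$$\frac{\|q\|^2}{L}\le\theta'(t)=q^TM(\pi(t))^{-1}q\le\frac{\|q\|^2}{\mu}.\tag{8}$$
Thus $\theta\le0$ on $[0,1]$, and replacing $p_2$ by $\pi(t)$ preserves feasibility for $0\le t\le1$. Also $\theta(0)\le-\|q\|^2/L$.

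Put $\Gamma(t)=G_2(\pi(t))-K_2$. Inequality (2) with $\hat p=\pi(0)$ gives
$$\Gamma(t)\ge-t\theta(0)\ge\frac{t\|q\|^2}{L}\quad\text{for all }t\ge0.\tag{9}$$
In particular, $G_2-K_2\ge\|q_2\|^2/L$. By Remark (B), $K_2-H_2\ge\|\psi_2\|^2/L$. Adding these inequalities to $A_1\ge B_1$ proves (5).

Now let the primal solution be optimal. Since $\nabla A_2(\pi)=M(\pi)\pi$ and $M(\pi(t))\pi'(t)=q$, we have
$$\Gamma'(t)=\theta(t)+y_2^Tq.$$
Feasibility on $[0,1]$ and optimality give $\Gamma'(1)\le0$, while (8) gives $\Gamma''\le\|q\|^2/\mu$. Hence, for $\sigma\ge0$, (9) yields
$$\Gamma(1)\ge\Gamma(1+\sigma)-\frac{\sigma^2\|q\|^2}{2\mu}\ge\left(\frac{1+\sigma}{L}-\frac{\sigma^2}{2\mu}\right)\|q\|^2.$$
Take $\sigma=\mu/L$, and add the dual counterpart and $A_1\ge B_1$. This proves (6). Sharpness is shown in Example 1. □

The next theorem needs no global curvature bound.

**Theorem 2.** *(Obstruction to Strong Duality) Assume (H), and let a proper pair satisfy $G=H$. Then the following hold at the primal solution.*

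*(I) If $\nabla_{pp}g_2$ is definite, then $q_2=0$.*

*(II) Suppose that $p_1=0$, that $\nabla_{pp}g_1$ is definite and that $\nabla_yg_1=\nabla_pg_1$. Suppose also that $\nabla_pg_1(x_1,y,\cdot)$ is surjective for every $y$ near $y_1$. Then $q_1=0$.*

*(III) If $p_2=0$, the Fritz John conditions have a nonzero solution whose objective multiplier is zero. Precisely, let $\bar\zeta=(x_2,y_2,z_2,p_2)$ and $\Omega=C_2\times\mathbb R_+^{m_2}\times D_2\times\mathbb R^{m_2}$, and regard $Q=(q_2,-p_2^Tq_2)$ as a function of these four variables. Then there is a nonzero $\lambda\in C_4\times\mathbb R_+$ with*
$$\lambda^TQ(\bar\zeta)=0,\qquad\lambda^TQ'(\bar\zeta)(\zeta-\bar\zeta)\le0\quad\text{for all }\zeta\in\Omega.$$

**Proof.** By Lemma 1, $G_2=K_2$. So (2) with $\pi=p_2$ gives
$$\hat p^Tq_2\ge0\quad\text{for the }p_2\text{-component }\hat p\text{ of every feasible solution.}\tag{10}$$

(I) Suppose that $q_2\ne0$. By the inverse function theorem, the curve (7) exists for $t$ near $1$, with $\pi(1)=p_2$. We have $\theta(1)\le0$, and $\theta'(1)=q_2^TM(p_2)^{-1}q_2\ne0$ by definiteness. Hence $\theta(t)<0$ for some $t>0$ near $1$. Replacing $p_2$ by this $\pi(t)$ preserves feasibility, which contradicts (10).

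(II) Suppose that $q_1\ne0$. Properness and feasibility give $y_1^Tq_1=0$. The construction in (I), applied to the first block, gives $\hat p$ and $t>0$ with $q_1(\hat p)=tq_1$ and $\hat p^Tq_1<0$. This $\hat p$ is the $p_1$-component of a feasible solution.

Choose $d\in\operatorname{int}C_3$, so that $d^Tq_1>0$, and put $y(\varepsilon)=y_1+\varepsilon d$. By the implicit function theorem, there is a $C^1$ curve $p(\varepsilon)$ with $p(0)=0$ such that the slack at $(x_1,y(\varepsilon),z_1,p(\varepsilon))$ remains equal to $q_1$. At $\varepsilon=0$,
$$\nabla_pA_1=0,\qquad\nabla_yA_1=\nabla_yf_1-z_1+\nabla_yg_1=-q_1.$$
Therefore, along this curve and for small $\varepsilon>0$,
$$A_1=K_1-\varepsilon d^Tq_1+o(\varepsilon)<K_1.\tag{11}$$

On the other hand, (H3) for $\hat p$ gives, for small $\varepsilon>0$,
$$\mathcal F_3(v_1,y(\varepsilon);q_1)\ge-\varepsilon d^Tq_1-\hat p^Tq_1>0.$$
By surjectivity, some value of $p_1$ makes the slack at $(x_1,y(\varepsilon),z_1)$ vanish. This produces a feasible solution, so (H1) applies at $y(\varepsilon)$. Using it at $(v_1,p(\varepsilon))$ together with (3) gives $A_1\ge K_1$, contrary to (11).

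(III) Let $S=C_4^*\times\mathbb R_+$, and let $Z$ be the convex cone (1). Suppose that $Z$ is the whole space. Then some $d\in\operatorname{cone}(\Omega-\bar\zeta)$ satisfies
$$Q'(\bar\zeta)d\in(0,1)+\operatorname{cone}(S-Q(\bar\zeta))\subset\operatorname{cone}(S-Q(\bar\zeta)).$$
Let $d_p$ be the $p_2$-component of $d$. Since $p_2=0$, the last coordinate of this relation gives $-d_p^Tq_2\ge1$. By Section 2.2, there are feasible solutions with $p_2$-components $t_jd_p+o(t_j)$. They violate (10) for large $j$.

Thus $Z$ is not the whole space, and it lies in a half-space $\{z:\lambda^Tz\le0\}$ with $\lambda\ne0$. This gives the required inequality. It also gives $\lambda^T(\xi-Q(\bar\zeta))\ge0$ for all $\xi\in S$, whence $\lambda\in S^*=C_4\times\mathbb R_+$ and $\lambda^TQ(\bar\zeta)=0$. □

**Theorem 3.** *(Obstruction to Converse Duality) Assume (H), and let a proper pair satisfy $G=H$. If $\nabla_{rr}h_2$ is definite at the dual solution, then $\psi_2=0$.*

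**Proof.** Apply Remark (B) to Theorem 2(I). □

The strong duality theorem [2, Theorem 2] starts from an optimal solution of (MHP). Its hypotheses include the following:

- $\nabla_{pp}g_1$ is definite and $\nabla_{pp}g_2$ is negative definite;
- $q_1\ne0$ and $q_2\ne0$;
- $p_1^Tq_1=0$ implies $p_1=0$;
- $\nabla_yg_1=\nabla_pg_1$ at $(x_1,y_1,0)$.

It asserts that there is a dual feasible solution with $(u,v)=(x,y)$ and $G=H$. Its final clause assumes (H) and concludes that this solution is optimal.

**Corollary 1.** *If the Wolfe block is present, no $C^2$ data satisfy the hypotheses of [2, Theorem 2], its assertion of feasibility and equal values, and (H) simultaneously. The same holds for the pure Mond–Weir pair, provided that $\nabla_pg_1(x_1,y,\cdot)$ is surjective for all $y$ near $y_1$.*

**Proof.** The asserted pair is proper by Remark (A). The first statement now follows from Theorem 2(I).

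For the second, take the local curve with $q_1(\pi(t))=tq_1$ and $\pi(1)=p_1$. Along it, $dA_1/dt=\pi(t)^Tq_1$. If $p_1^Tq_1<0$, values of $t$ slightly above $1$ give better feasible solutions. Hence $p_1^Tq_1=0$, and so $p_1=0$. Theorem 2(II) then contradicts $q_1\ne0$. □

When the Wolfe block is present, Theorem 3 gives the same conclusion for the converse duality theorem [2, Theorem 3]. Here its hypothesis (ii) is read as $\psi_i\neq0$, as symmetry requires; the printed version has $\nabla_v$ in place of $\nabla_u$, and once $g$ in place of $h$.

The proof in [2] proceeds by showing that the objective multiplier cannot vanish and that $p_2=0$. By Theorem 2(III), no other set of regularity hypotheses can deliver both facts at a proper pair with zero gap while (H) holds.

The last theorem shows that (H) also restricts the kernel.

**Theorem 4.** *(Growth of the Kernel) Assume (H), with $n_2\ge1$ and $C_2\subset\mathbb R_+^{n_2}$. Fix $v\in C_4$ and $w\in E_2$, and put $\phi(u)=f_2(u,v)+u^Tw$ and $h(u,r)=h_2(u,v,r)$. Suppose that*

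*(i) $\liminf\phi(u)/\|u\|>0$ as $\|u\|\to\infty$ in $C_2$, and*

*(ii) $h(u,r)\ge0$ for all $u\in C_2$ and all $r$.*

*Put $\kappa=1$. If also $r^T\nabla_rh\le kh$ for all such $u,r$ and some $k>1$, one may take $\kappa=k/(k-1)$. Then the following hold.*

*(I) For every $d\in\operatorname{int}C_2$ there are $\alpha,\beta>0$ such that $\phi(\tau d)\ge\alpha e^{\beta\tau}$ for all large $\tau$.*

*(II) Suppose that some proper pair has $G=H$, and that its dual solution has $u_2=\bar u$, $r_2=0$ and $\nabla_{rr}h_2$ definite. Then $\bar u\ne0$, and there is $\alpha>0$ such that*
$$\phi(\tau\bar u+c)\ge\alpha e^{\kappa\tau}\quad\text{for all }c\in C_2\text{ and all large }\tau.\tag{12}$$

*The rate $k/(k-1)$ in (12) is best possible for every $k\ge2$. The rate $1$ is best possible when no $k$ is prescribed.*

**Proof.** Write $C=C_2$. Let $\mathcal A$ be the set of $a\in C$ such that $a+r_2\in C$ for every feasible solution of (MHD).

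*Step 1: large multiples of each $d\in\operatorname{int}C$ belong to $\mathcal A$.* There is a constant $N$ with $\mathcal F_2(0,0;\xi)\le N\|\xi\|$. By (H3), every feasible $r_2$ satisfies $r_2^T\xi\ge-N\|\xi\|$ on $C^*$. A sufficiently large multiple $a$ of $d$ satisfies $a^T\xi\ge N\|\xi\|$ on $C^*$. Hence $a+r_2\in C^{**}=C$.

*Step 2: if $a\in\mathcal A$, $u\in C$ and $\nabla\phi(u)\in\operatorname{int}C^*$, then*
$$a^T\nabla\phi(u)\ge\kappa\,(\phi(u)-\phi(0)).\tag{13}$$
Take $d\in\operatorname{int}C$. By (ii), the function
$$T(r)=\phi(u)+r^T\nabla\phi(u)+h(u,r)$$
is coercive on $C-a-d$. At a minimizer $r$ on this set, the vector $\psi=\nabla T(r)$ satisfies
$$\psi\in C^*,\qquad(r+a+d)^T\psi=0.$$
In particular, $r^T\psi\le0$. Since $u\ge0$, the point $(u,v,w,r)$ is feasible for the Wolfe block of (MHD), and it can be joined to any feasible first block. Thus $r+a\in C$. Then $r+a+d\in\operatorname{int}C$, which forces $\psi=0$.

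Now (H2), applied with $x=0$, gives $\phi(0)\ge T(r)$. Under the additional assumption on $h$, the equation $\psi=0$ gives $h(u,r)\ge-r^T\nabla\phi(u)/k$. In the other case we use $h\ge0$. In both cases,
$$\phi(0)\ge T(r)\ge\phi(u)+\frac1\kappa r^T\nabla\phi(u)\ge\phi(u)-\frac1\kappa a^T\nabla\phi(u).$$
This proves (13).

*Step 3: integration of (13).* Let $\mathbf 1=(1,\dots,1)^T$, which lies in $\operatorname{int}C^*$. By (i), there are $\varepsilon>0$ and $N'$ with $\phi(u)\ge2\varepsilon\mathbf 1^Tu-N'$ on $C$. For nonzero $a\in\mathcal A$ and $\tau\ge0$, define
$$\Phi(\tau)=\min_{c\in C}\left[\phi(\tau a+c)-\varepsilon\mathbf 1^Tc\right].$$
The bracket is at least $2\varepsilon\tau\mathbf 1^Ta+\varepsilon\mathbf 1^Tc-N'$. Therefore the minimum is attained, the minimizers are bounded on bounded $\tau$-intervals, $\Phi$ is locally Lipschitz, and $\Phi(\tau)\to\infty$.

Let $c$ be a minimizer and put $u_\tau=\tau a+c$. Then $\nabla\phi(u_\tau)-\varepsilon\mathbf 1\in C^*$, so Step 2 applies at $u_\tau$. The function $t\mapsto\phi(ta+c)-\varepsilon\mathbf 1^Tc$ touches $\Phi$ from above at $\tau$. Hence, at almost every $\tau>0$,
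$$\Phi'(\tau)=a^T\nabla\phi(u_\tau)\ge\kappa(\phi(u_\tau)-\phi(0))\ge\kappa(\Phi(\tau)-\phi(0)).$$
Thus $e^{-\kappa\tau}(\Phi(\tau)-\phi(0))$ is nondecreasing and eventually positive. It follows that, for some $\alpha>0$,
$$\phi(\tau a+c)\ge\Phi(\tau)\ge\alpha e^{\kappa\tau}\quad\text{for all }c\in C\text{ and all large }\tau.\tag{14}$$
With Step 1, this proves (I). Moreover, $0\notin\mathcal A$, since otherwise (13) would give $\phi(u_\tau)\le\phi(0)$ for all $\tau$.

*Step 4: in (II), $\bar u\in\mathcal A$.* At the given pair, Theorem 3 gives $\psi_2=0$, and Lemma 1 then gives $K_2=B_2(0)$. Since $\nabla B_2(\rho)=-(\nabla_{rr}h_2)\rho$, inequality (4) yields
$$\mathcal F_2(x_2,\bar u;\psi_2(\rho))\le B_2(0)-B_2(\rho)=O(\|\rho\|^2).$$
Let $W$ be the Hessian $\nabla_{rr}h_2$ at the dual solution. For any $\xi$, take $\rho=tW^{-1}\xi$, so that $\psi_2(\rho)=t\xi+o(t)$. Dividing by $t$ and letting $t\downarrow0$ gives $\mathcal F_2(x_2,\bar u;\xi)\le0$.

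By (H3), $(\bar u+r_2)^T\xi\ge0$ for every feasible $r_2$ and every $\xi\in C^*$. Hence $\bar u\in\mathcal A$. So $\bar u\ne0$, and (14) proves (12). Sharpness is shown in Example 2. □

### 5.1. Self-Duality

The extremal examples belong to one self-dual family. Let both blocks be one-dimensional, let all four cones be $\mathbb R_+$, and let $E_i=D_i=\{0\}$.

In the first block take $f_1=0$, $h_1=r_1^2/2$ and $g_1=-p_1^2/2$. Feasibility forces $p_1=r_1=0$, so this block contributes zero to both objectives.

In the second block we omit the index on the variables. Given $C^2$ functions $\phi(u)$ and $T(u,r)$, put
$$f_2(x,y)=\phi(x)-\phi(y),\qquad h_2(u,v,r)=T(u,r)-\phi(u)-r\phi'(u),\qquad g_2(x,y,p)=-h_2(y,x,p).$$
With $T_r=\partial T/\partial r$, direct substitution gives $\psi_2=T_r(u,r)$ and $q_2=T_r(y,p)$. On the feasible sets,
$$H(u,v,r)=T(u,r)-(u+r)T_r(u,r)-\phi(v),\qquad G(x,y,p)=-H(y,x,p).\tag{15}$$
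The pair is thus self-dual. The feasible values of $r$, and likewise of $p$, form the set
$$R=\{r:T_r(u,r)\ge0\text{ and }rT_r(u,r)\le0\text{ for some }u\ge0\}.$$

**Lemma 2.** *Let $\phi\ge0$. Suppose that there is a function $\eta:\mathbb R\to\mathbb R$ such that, for every $u\ge0$,*

*(i) $T(u,\cdot)$ is convex and $T(u,\eta(u))\le0$, and*

*(ii) $\eta(u)+u+r\ge0$ for all $r\in R\cup\{0\}$.*

*Then (H) holds, with all four functionals equal to $\mathcal F(a,b;\xi)=\eta(b)\xi$.*

**Proof.** In the first block, $\Delta(x,r)=r^2/2\ge0$, so (H1) holds. In the second block, convexity gives
$$\Delta(x,r)-\eta(u)T_r(u,r)=\phi(x)-\big[T(u,r)+(\eta(u)-r)T_r(u,r)\big]\ge\phi(x)-T(u,\eta(u))\ge0.$$
By self-duality, this proves both parts of (H2). Condition (ii) gives (H3). □

### 5.2. Examples

**Example 1.** *(Sharpness of Theorem 1)* Let $\delta>0$. Choose a $C^2$ function $\gamma$ with $\gamma(0)=0$, $\gamma'(0)=1$ and $\mu\le\gamma''\le L$, such that $\gamma''=L$ on $(-\infty,0]$ and $\gamma''=\mu$ on $[\delta,\infty)$. Put
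$$\phi(u)=u^2,\qquad T(u,r)=\gamma(r)-\gamma(\eta(u)).$$
Then $R=[-1/L,0]$, and the curvature bounds of Theorem 1 hold. Lemma 2 applies to both of the following choices of $\eta$.

(a) Let $\eta(u)=1/L-u$. The points with $u=y=1/L$ and all other variables zero form a proper pair with $q_2=\psi_2=1$. By (15), $H=-1/L$ and $G=1/L$. Hence equality holds in (5).

(b) Let $\eta(u)=1/L$. Convexity gives $\gamma(r)-r\gamma'(r)\le\gamma(0)=0$. So every dual feasible solution satisfies
$$H=\gamma(r)-r\gamma'(r)-u\gamma'(r)-\gamma(1/L)-v^2\le-\gamma(1/L),$$
with equality at the origin. The origin is therefore optimal for both programs, with $q_2=\psi_2=1$. The gap is
$$2\gamma(1/L)\longrightarrow2\left(\frac1L+\frac{\mu}{2L^2}\right)\quad\text{as }\delta\downarrow0.$$
Thus the constant in (6) cannot be increased. It is attained when $\mu=L$.

**Example 2.** *(Sharpness of Theorem 4)* Fix $k\ge2$ and let $\kappa=k/(k-1)$. Choose a smooth function $\omega:\mathbb R\to[0,1]$ with $\omega=0$ on $(-\infty,2]$ and $\omega=1$ on $[3,\infty)$. Put
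$$\ell(u)=1-e^{1-u},\qquad\chi=2(1-\omega)+\kappa\omega.$$

For $u\le2$, define
$$\phi(u)=(e^{u-1}-1)^2,\qquad T(u,r)=e^{2u-2}(r+\ell(u))^2.$$
On $(1,2]$ we have $\phi'=\chi\phi/\ell$. Extend $\phi$ to $(1,\infty)$ as the positive solution of this linear equation. For $u>1$, with $\sigma=r/\ell(u)$, define
$$T(u,r)=\phi(u)\left[1+\chi\sigma+(1-\omega)\sigma^2+\frac{\omega}{k-1}|\sigma|^k\right].$$
The two formulas for $T$ agree on $1<u\le2$, so $T$ is of class $C^2$.

The bracket and its derivative in $\sigma$ both vanish at $\sigma=-1$. Hence, for every $u$, the strictly convex function $T(u,\cdot)$ has minimum value $0$ at $r=-\ell(u)>-1$. In particular, $R\subset(-1,\infty)$. With $\eta=-\ell$, we have
$$\eta(u)+u=u-1+e^{1-u}\ge1.$$
So Lemma 2 gives (H).

For each $u$, the term $h_2$ is a nonnegative combination of $r^2$ and $|r|^k$. Therefore $h_2\ge0$ and $r\,\partial_rh_2\le kh_2$. The points with $x=y=u=v=1$, $p=r=0$ and zero first block form a proper pair with $G=H=0$ and $\partial_{rr}h_2=2$. Finally, for some $c>0$,
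$$f_2(\tau,1)=\phi(\tau)=c\,(e^{\tau-1}-1)^\kappa\qquad(\tau\ge3).$$
All assumptions of Theorem 4(II) hold with $\bar u=1$, and the growth rate is exactly $\kappa$. Letting $k\to\infty$ shows that the rate $1$ cannot be increased when no $k$ is prescribed.

**Example 3.** *(The classical side conditions)* Keep the same cones and sets, and let $\phi(t)=t+t^2/2$. In both blocks take
$$f_i(x,y)=\phi(x)-\phi(y),\qquad h_i=r_i^2/2,\qquad g_i=-p_i^2/2,\qquad\mathcal F(a,b;\xi)=(a-b)\xi.$$
Here $\Delta(x,r)-\mathcal F(x,u;\xi(r))=(x-u-r)^2/2$, so (H1) and (H2) hold. Condition (H3) holds once the terms $r_i^T\xi$ and $p_i^T\xi$ are deleted. On the primal feasible set,
$$G=\sum_{i=1}^2\left[\phi(x_i)+\tfrac12(y_i+p_i)^2\right]-y_1q_1\ge0,$$
and symmetrically $H\le0$.

The origin is therefore optimal for both programs, with zero gap. All four slacks equal $1$, the Hessians of the higher-order terms are definite, and the kernels are quadratic. Thus the two lower bounds and the obstruction in Corollary 1 all depend on the extra terms in (H3).

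## 6. Special Cases

(i) Let $C_2\subset\mathbb R_+^{n_2}$, let $f_2(\cdot,v)$ be convex, and take the second-order term $h_2=\frac12r^T\nabla_{xx}f_2(u,v)r$. Then $h_2\ge0$, and one may take $k=\kappa=2$ in Theorem 4. In particular, no such polynomial kernel satisfies both (H) and condition (i) of that theorem.

(ii) In the programs displayed in [2, Section 5.2], the dual Wolfe block has $\phi(u)=u^2+(1+w)u+\text{constant}$ and $h=r^2$ over $\mathbb R_+$. The weak duality hypotheses are checked there at the origin. By Theorem 4, no choice of functionals makes them hold for all feasible solutions.

(iii) Theorems 1, 2(I) and 3 remain valid if the functionals in (H) may depend on the feasible pair. Their proofs use (2) only with a $\hat p$ obtained by changing $p_2$ alone, and the hypotheses for that modified pair already give (2).

(iv) The same three results remain valid, with fixed functionals, if (H3) is required only when $\xi$ is the slack of the feasible solution concerned. Indeed, at a feasible point of the curve (7) with $t>0$, homogeneity gives $\mathcal F_4(v_2,y_2;q)+y_2^Tq\ge-\theta(t)$. This inequality and its limit as $t\downarrow0$ are all that the proofs need from (H3) in the Wolfe block.

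## 7. Conclusions

Imposing the weak duality hypotheses of [2] for all feasible solutions has two quantitative consequences for $C^2$ data. Under curvature bounds, the gap at a proper pair is at least quadratic in the Wolfe slacks, with the sharp constants in (5) and (6). Under the assumptions of Theorem 4, the Wolfe kernel grows exponentially, and the rate in (12) is sharp for every order $k\ge2$.

These hypotheses also exclude a proper pair with zero gap, a definite higher-order Hessian in the Wolfe block and a nonzero corresponding slack. The optimality clause of the strong duality theorem therefore needs different side conditions. Example 3 shows that the classical ones are free of this obstruction. A sharp gap bound for the Mond–Weir block is not obtained here.
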